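# A Fourth-Root Law for Localized Uniform Convergence of Non-Convex Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to prove that gradient descent (GD) generalizes, proposed for non-convex metric learning, is to find a fixed set that contains the learned parameters with high probability and to establish one-sided uniform convergence on it. We determine how much training this method can certify in the worst case when the set is chosen optimally, with full knowledge of the distribution. We consider $T$ steps of full-batch GD with a fixed learning rate $\alpha\le1$, on losses that are $[0,1]$-valued, 1-Lipschitz and 1-smooth, where the number of parameters $Q$ is at least a large constant times the sample size $n$. We first show that the method succeeds while $(1+\alpha)^T$ is below $n/\min\{Q,n^2\}^{1/4}$, up to a factor $\sqrt{\ln n}$. We then construct a loss on which every set fails beyond this threshold, although the true generalization gap is $O(n^{-1/2})$. To leading order, the method thus certifies three quarters of the training time certified by stability in linear dimension, and one half in quadratic dimension. The upper bound rests on an inequality for Lipschitz functions of sums of independent vectors in which mutual information enters through its fourth root.

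## 1 Introduction

Learning a Mahalanobis distance on $d$ features means fitting about $d^2$ parameters, often by GD on a non-convex objective. The number of parameters $Q$ therefore easily exceeds the sample size $n$. For example, the SMILE method of [1] fits 672 parameters to 600 training instances of the German dataset.

To obtain a guarantee that accounts for training time, [1, Theorem 2] proposes a *decomposition theorem*. Suppose that the learned parameters fall in a fixed set $\hat{\mathcal W}$ except with probability $\delta_1$, and that the generalization gap is at most $\epsilon$ throughout $\hat{\mathcal W}$ except with probability $\delta_2$. Then the learned parameters have gap at most $\epsilon$ except with probability $\delta_1+\delta_2$. For a ball around the mean output, [1, Theorem 3] obtains, in our normalization and at fixed confidence,
$$\epsilon=O\Big(\frac{KQ\sqrt{\ln Q}}{n}+\frac1{\sqrt n}\Big),\qquad K=(1+\alpha)^T .$$

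Algorithmic stability, a different method, gives $O(K/n+n^{-1/2})$ [10, 12]. This raises the question of whether the factor $Q$ comes from the choice of set or from the decomposition itself. We show that in the overparameterized regime it can be reduced to $\min\{Q,n^2\}^{1/4}$, and no further. We make three contributions, all for bounded, Lipschitz and smooth losses.

1. We show that for $Q\ge n$ some set certifies a gap of order $n^{-1/2}+\min\{K^2,KQ^{1/4}\sqrt{\ln n}\}/n$ (Theorem 1). The main tool is a fourth-root information inequality (Lemma 3).

2. For $Q\ge C_0n$ and a fixed learning rate, we construct a loss on which no set certifies a gap below a universal constant once $K$ is of order $n/\min\{Q,n^2\}^{1/4}$ (Theorem 2). This holds even when $\delta_1+\delta_2$ is exponentially close to one.

3. We deduce the exact leading-order training time that the decomposition theorem can certify in this regime (Corollary 1). We also show that the balls used in [1] can fail as early as $K\approx\sqrt n$ (Proposition 1), so they are polynomially suboptimal in linear dimension.

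### 1.1 Related work

**Limits of uniform convergence.** Nagarajan and Kolter [18] show that *two-sided* uniform convergence can fail on every high-probability set of outputs. As [25] observes, their approach does not extend to one-sided bounds: for a consistent interpolating rule, the set of low-risk predictors always works. One-sided bounds are ruled out in [11] when a single set must serve a whole family of distributions. Distribution-dependent sets are treated in [7], which shows that they must be statistically complex for stochastic GD on certain convex problems. Our lower bound is one-sided, uses a single distribution, and holds where GD is uniformly stable. It is also matched by an upper bound.

**Generalization of GD.** Uniform convergence on a ball around the population trajectory gives near-optimal rates for convex generalized linear models [3]. For smooth non-convex losses, the argument of [12] shows that GD is $2K/n$-uniformly stable, and [19] converts stability into a tail bound with no logarithm in $n$. Theorem 1 does not improve this bound on the true gap. It controls a larger quantity, namely the gap of every learner whose output has the same law as that of GD.

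**Information bounds and measure decompositions.** The usual information bound grows as the square root of the mutual information [20, 24]. To reach the fourth root, we decompose a measure through a Gaussian channel, as in [8, 9], and then apply stochastic localization [6, 9]. The variance estimate uses the Bochner method of [4] and the positive-definiteness condition of [13]. Our new ingredient is a channel designed so that all of its posteriors satisfy this condition.

## 2 Preliminaries

### 2.1 Notation

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample with $n\ge2$, and let $r(z,w)$ be the loss of $w\in\mathbb R^Q$ on $z$. We write
$$R(w)=\mathbb E_z r(z,w),\qquad R_n(S,w)=\frac1n\sum_i r(z_i,w),\qquad \Delta(S,w)=R(w)-R_n(S,w).$$
GD with learning rate $\alpha\in(0,1]$ starts at $w_0=0$ and sets $w_{t+1}=w_t-\alpha\nabla R_n(S,w_t)$. Its output is $\hat w=\hat w(S)=w_T$. Throughout,
$$K=(1+\alpha)^T,\qquad \kappa=\frac{K\min\{Q,n^2\}^{1/4}}{n}.$$
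Vector norms are Euclidean, $I(\cdot\,;\cdot)$ is mutual information in nats, and $c,c_0,C,C_0,C_1$ are positive universal constants.

### 2.2 Definitions

**Definition 1.** A distribution and a measurable loss form an *admissible problem* if, for every $z$, the function $r(z,\cdot)$ takes values in $[0,1]$, is 1-Lipschitz, and has a 1-Lipschitz gradient.

**Definition 2.** A non-random Borel set $\hat{\mathcal W}$ *certifies $\epsilon\ge0$ at level $\delta$* if
$$\mathbb P[\hat w\notin\hat{\mathcal W}]+\mathbb P\Big[\sup_{w\in\hat{\mathcal W}}\Delta(S,w)>\epsilon\Big]\le\delta .$$
The *optimal decomposition bound* $\varepsilon_\delta$ is the infimum of all $\epsilon$ certified at level $\delta$ by some set.

The set may depend on the distribution, the loss, $n$, $\alpha$ and $T$. Thus $\varepsilon_\delta$ is the best conclusion that can be drawn from [1, Theorem 2].

## 3 Limits of the decomposition theorem

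We first express $\varepsilon_\delta$ through couplings, and then bound it from above and from below. Proofs are in Appendices C and D.

### 3.1 Decomposition bounds and couplings

A *coupling* is a random pair $(S,W)$ in which $S$ is an i.i.d. sample and $W$ has the law of $\hat w$. The next lemma is a form of classical transport duality [22]. See [17] for a related use of couplings.

**Lemma 1.** For an admissible problem, $\varepsilon_\delta$ is the infimum of all $\epsilon\ge0$ such that $\mathbb P[\Delta(S,W)>\epsilon]\le\delta$ for every coupling.

### 3.2 Upper bound

#### 3.2.1 Reduction to a sum of independent vectors

Although GD consults the sample at every step, its output is close to a Lipschitz function of a single empirical sum.

**Lemma 2.** For an admissible problem, there are a map $g$ into $\mathbb R^{QT}$ with $\mathbb Eg(z)=0$ and $\|g\|\le1$, and a $(2K/n)$-Lipschitz map $F:\mathbb R^{QT}\to\mathbb R^Q$, such that
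$$\mathbb E\Big\|\hat w-F\Big(\sum_i g(z_i)\Big)\Big\|\le\frac{10K\log_2K}{n}.$$

#### 3.2.2 A fourth-root information inequality

**Lemma 3.** Let $X$ have the law of a sum of $n$ i.i.d. centered vectors in the unit ball of a Euclidean space. Let $X$ and $S$ be jointly distributed with $I(S;X)\le H$, where $H\ge n$. Let $(f_z)$ be a measurable family of 1-Lipschitz functions with $f_z(0)=0$ and $\mathbb E_zf_z(x)=0$ for all $x$. Then
$$\mathbb E\Big|\frac1n\sum_if_{z_i}(X)\Big|\le C(H\ln n)^{1/4}.$$

The standard argument gives $C\sqrt H$ here. Our proof first reveals about $\sqrt H$ nats about $X$, which costs $H^{1/4}$. Given this information, every Lipschitz function of $X$ is well concentrated. Each individual $z_i$ carries only $H/n$ nats on average, which is too little to move $f_{z_i}(X)$ much further.

#### 3.2.3 Application to gradient descent

**Theorem 1.** For every admissible problem with $Q\ge n$ and every $\delta\in(0,1)$,
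$$\varepsilon_\delta\le\frac C\delta\left(\frac1{\sqrt n}+\min\Big\{\frac{K^2}{n},\ \frac{KQ^{1/4}\sqrt{\ln n}}{n}\Big\}\right).$$

### 3.3 Lower bounds

**Theorem 2.** Suppose $Q\ge C_0n$ and $K\ge C_0/\alpha^2$. There is an admissible problem with $\mathbb E|\Delta(S,\hat w)|\le n^{-1/2}$ for which
$$\varepsilon_\delta\ge c\min\{1,\alpha^8\kappa^2\}\qquad\text{for all }0<\delta<1-3e^{-n/12}.$$

**Proposition 1.** Suppose $Q\ge C_0n$ and $K\ge2$. There is an admissible problem for which no closed ball centered at $\mathbb E\hat w$ certifies any $\epsilon<c\min\{1,K^2/n\}$ at level $1/8$.

Theorems 1 and 2 immediately give the threshold.

**Corollary 1.** Fix $\alpha\in(0,1]$, $\delta\in(0,1)$, $\nu\ge1$ and $\gamma>0$. Let $n\to\infty$ with $Q\ge C_0n$, $Q=n^{\nu+o(1)}$ and $T=(\gamma+o(1))\ln n/\ln(1+\alpha)$. Put
$$\gamma^*=\max\{1-\nu/4,\ 1/2\}.$$
The supremum of $\varepsilon_\delta$ over admissible problems tends to zero if $\gamma<\gamma^*$. It is eventually at least $c$ if $\gamma>\gamma^*$.

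These results describe the role of each factor.

1) $T$: Stability certifies every $\gamma<1$. The decomposition theorem reaches $\gamma=3/4$ in linear dimension and $\gamma=1/2$ in quadratic dimension.

2) $Q$: Parameters beyond $n^2$ cost nothing more. For $Q\ge n^2$, $K\ge n^{1/4}$, fixed $\alpha,\delta$ and large $n$, the worst-case $\varepsilon_\delta$ has exact order $\min\{1,K^2/n\}$.

3) $\hat{\mathcal W}$: Balls around the mean can fail for every $\gamma>1/2$. When $\nu<2$, other sets do strictly better.

## 4 A problem on which every set fails

This section constructs the problem of Theorem 2. In its first two steps, GD writes a very small codeword that describes the sample. It then amplifies the codeword at the fastest rate that smoothness allows. The resulting parameters do not overfit the sample that produced them, but they do overfit another, equally typical sample. Storing the sample in the iterate is a device from convex lower bounds [2, 21].

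### 4.1 The data and the code

Let $C_1$ be a large integer, and set
$$p=\min\{n,\lfloor Q/(3C_1n)\rfloor\},\qquad m=C_1np,\qquad N=22^pn,\qquad D=60\sqrt{np}.$$
For $C_0\ge3C_1$ we have $p\ge1$, $2m+1\le Q$ and $np\ge c\min\{Q,n^2\}$.

An instance is a uniform pair $z=(j,\sigma)\in[N]\times\{\pm1\}^N$, and we call $j$ its *letter*. Let $A(S)$ be the set of letters that occur an odd number of times in $S$. We encode this set by sparse random parities, as in [14].

**Lemma 4.** There is a matrix $M\in\{0,1\}^{m\times N}$, with at most $2m/D$ ones in each column, for which the unit vectors $\Phi(A)=m^{-1/2}\big((-1)^{(M1_A)_k}\big)_{k\le m}$ satisfy
$$\|\Phi(A)-\Phi(A')\|^2\ge\tfrac12\min\{1,|A\triangle A'|/D\}\qquad\text{whenever }|A|,|A'|\le n .$$

Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and put $f_\sigma(A)=\operatorname{clip}\big(D^{-1}\sum_{j\in A}\sigma(j)\big)$. For $|A|,|A'|\le n$,
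$$|f_\sigma(A)-f_\sigma(A')|\le2\min\{1,|A\triangle A'|/D\}\le4\|\Phi(A)-\Phi(A')\|^2 .$$
By Theorem A.2 there is a function $\psi_\sigma$ on $\mathbb R^m$, with 16-Lipschitz gradient, such that
$$\psi_\sigma(\Phi(A))=f_\sigma(A),\qquad\nabla\psi_\sigma(\Phi(A))=0\qquad(|A|\le n).\tag{1}$$

### 4.2 The loss function

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 near 0 and has compact support in $(-1,1)$. Fix a smooth nondecreasing $\zeta$ that equals 0 on $(-\infty,2]$ and 1 on $[3,\infty)$. For a small $c_0\le1/5$, define three scales:
$$\ell=c_0\alpha,\qquad b=\frac{\ell^2\sqrt D}{\pi n},\qquad a=\min\Big\{c_0,\frac{Kb\ell^2}{64e^8}\Big\}.$$
Since $D\le60n$, we have $b\le\ell/2$. Since $K\ge C_0/\alpha^2$ with $C_0$ large, we have $b\le a$. Moreover, $a\ge c\min\{1,\alpha^4\kappa\}$.

Let $\varrho$ be the piecewise linear function through
$$(0,0),\quad(b,b/2),\quad(a,a-b/2),\quad(3a,a-b/2),\quad(5a,0),$$
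extended by zero beyond $5a$. Write $w=(x,u,v)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, leaving any further coordinates unused. Let $M_j$ be the $j$th column of $M$. The loss is $r=\frac12-(r_1+\dots+r_5)$, where
$$\begin{aligned}
r_1&=c_0\tanh x,\\
r_2&=c_0\ell^2\,\chi(x/\ell)\,\sin\!\big(\sqrt{D/m}\,\langle M_j,u\rangle/\ell\big),\\
r_3&=c_0b^2\,\chi\Big(\frac{x-\ell}{b}\Big)\chi\Big(\frac{\|v\|^2}{b^2}\Big)\frac1m\sum_{k=1}^m\cos\frac{\sqrt m\,u_k}{b}\,\sin\frac{\sqrt m\,v_k}{b},\\
r_4&=\int_0^{\|v\|}\varrho(s)\,ds,\\
r_5&=c_0a^2\,\zeta(\|v\|/a)\,\psi_\sigma(v/\|v\|),
\end{aligned}$$
with $r_5=0$ at $v=0$. The term $r_1$ drives a clock, $r_2$ reads the sample, $r_3$ writes its codeword, $r_4$ amplifies the codeword, and $r_5$ scores it.

### 4.3 Generalization on this problem

**Lemma 5.** The problem is admissible. For any two samples $S=((j_i,\sigma_i))_{i\le n}$ and $S'$,
$$\Delta(S,\hat w(S'))=\frac{c_0a^2}{n}\sum_if_{\sigma_i}(A(S')).\tag{2}$$

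**Lemma 6.** Two i.i.d. samples $S,S'$ can be coupled so that $\frac1n\sum_if_{\sigma_i}(A(S'))\ge1/720$ with probability at least $1-3e^{-n/12}$.

These two lemmas prove Theorem 2. When $S'=S$, the summands in (2) are, given the letters, independent, centered and bounded by 1. Hence $\mathbb E|\Delta(S,\hat w)|\le n^{-1/2}$. On the other hand, Lemma 1 applied to the coupling $(S,\hat w(S'))$ from Lemma 6 gives $\varepsilon_\delta\ge c_0a^2/720$.

## 5 Conclusion

For admissible problems with $Q\ge C_0n$ and a fixed learning rate, the decomposition theorem certifies GD in the worst case up to $K\approx n/\min\{Q,n^2\}^{1/4}$ and no further, within a factor $\sqrt{\ln n}$. Some dependence on dimension in [1] is therefore inherent in the method.

Below the threshold and for $Q<n^2$, the two bounds scale as $\kappa$ and $\kappa^2$, and we do not determine the exact rate. The sets in Theorem 1 come from duality and are not explicit. The loss in Section 4 is synthetic, so particular models such as SMILE may admit better bounds.

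## Broader Impact

This work concerns the reach of a proof technique, and we foresee no direct societal consequence. It cautions against reading the failure of a uniform convergence bound as evidence that training should stop.

## A Smoothing and extension of Lipschitz functions

**Theorem A.1** [15]. Let $f$ be a bounded 1-Lipschitz function on a Euclidean space, and let $s>0$. Then
$$f^s(x)=\sup_y\inf_u\Big\{f(u)+\frac{\|u-y\|^2}{4s}-\frac{\|y-x\|^2}{2s}\Big\}$$
is 1-Lipschitz, has a $(1/s)$-Lipschitz gradient, and satisfies $|f^s-f|\le s$.

**Theorem A.2** ([16, 23], the case of zero gradients). Let $f$ be defined on a finite subset $E$ of $\mathbb R^m$, with $|f(x)-f(y)|\le\frac L4\|x-y\|^2$ on $E$. Then $f$ extends to a function on $\mathbb R^m$ whose gradient is $L$-Lipschitz and vanishes on $E$.

## B Preliminaries

**Lemma B.1.** For an admissible problem, replacing one instance moves $w_t$ by at most $d_t:=2(1+\alpha)^t/n$. Moreover, $\mathbb E\|w_t-\mathbb Ew_t\|^2\le nd_t^2/2$.

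*Proof.* As in [12], each step multiplies the distance between the two runs by at most $1+\alpha$ and adds at most $2\alpha/n$. The second claim is the Efron–Stein inequality, summed over coordinates. □

**Lemma B.2** (after [20, 24]). Let $\Xi$ and $U\ge0$ be integrable functions of two random elements with mutual information at most $I$. Suppose that $\mathbb E\exp(\eta\Xi-\eta^2U/2)\le1$ for all real $\eta$ when the two elements are drawn independently. Then, under their joint law,
$$\mathbb E|\Xi|\le\sqrt{2(I+\ln2)\,\mathbb EU}.$$

*Proof.* Under independence, $\mathbb E\exp(\eta|\Xi|-\eta^2U/2)\le2$. The Donsker–Varadhan inequality then gives $\eta\mathbb E|\Xi|-\eta^2\mathbb EU/2\le I+\ln2$ under the joint law. Optimize over $\eta$. □

**Lemma B.3.** A sum of $k$ independent uniform signs is at least $\sqrt k/2$ with probability at least $3/32$.

*Proof.* Its fourth moment is at most $3k^2$. Apply the Paley–Zygmund inequality to its square, and use symmetry. □

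## C Proofs for the upper bound

### C.1 Proof of Lemma 1

If a set certifies $\epsilon$, a union bound gives $\mathbb P[\Delta(S,W)>\epsilon]\le\delta$ for every coupling.

Conversely, suppose that this inequality holds for every coupling, and fix $\eta>0$. The output lies in the ball of radius $\alpha T$, and $\Delta(S,\cdot)$ is bounded and 2-Lipschitz. Partition the ball into finitely many small Borel cells. Partition the samples according to the rounded values of $\Delta(S,\cdot)$ at one point of each cell. We can arrange that $\Delta$ oscillates by at most $\eta$ on each product of a sample cell and a parameter cell.

Weight each cell by its probability. Join a sample cell to a parameter cell if $\Delta>\epsilon+\eta$ somewhere on their product. Then $\Delta>\epsilon$ on that whole product. A fractional matching that respects the weights extends to a coupling, by pairing the unused mass independently, so its value is at most $\delta$.

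By the max-flow min-cut theorem, there is a vertex cover of weight at most $\delta$. The union of the parameter cells outside this cover certifies $\epsilon+\eta$. □

### C.2 Proof of Lemma 2

Let $\bar w_t=\mathbb Ew_t$ and $\omega_t=\alpha(1+\alpha)^{-t-1}$, so that $\sum_{t\ge0}\omega_t=1$. Let $\xi(z,w)=\nabla r(z,w)-\nabla R(w)$. This vector is centered in $z$, has norm at most 2, and is 2-Lipschitz in $w$. Set
$$g(z)=\tfrac12\big(\sqrt{\omega_t}\,\xi(z,\bar w_t)\big)_{0\le t<T}.$$
For $x=(x_t)_{t<T}$, define $F(x)=y_T$, where $y_0=0$ and
$$y_{t+1}=y_t-\alpha\nabla R(y_t)-\frac{2\alpha}{n\sqrt{\omega_t}}x_t .$$
The map $y\mapsto y-\alpha\nabla R(y)$ is $(1+\alpha)$-Lipschitz. Therefore
$$\|F(x)-F(x')\|\le\frac{2K}n\sum_t\sqrt{\omega_t}\,\|x_t-x'_t\|\le\frac{2K}n\|x-x'\|.$$

Take $x=\sum_ig(z_i)$. The GD iterates satisfy the same recursion with an extra term $-\alpha e_t$, where
$$e_t=\frac1n\sum_ih(z_i,w_t),\qquad h(z,w)=\xi(z,w)-\xi(z,\bar w_t).$$

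We bound $e_t$ by the second-moment argument for stable algorithms [5, 10]. Let $S^i$ be $S$ with $z_i$ replaced by an independent copy $z_i'$, and put $h_i=\mathbb E_{z_i'}h(z_i,w_t(S^i))$. Write $\mathbb E_i$ for integration over $z_i$. Then $\mathbb E_ih_i=0$, and Lemma B.1 gives
$$\|h_i-h(z_i,w_t)\|\le2d_t,\qquad\mathbb E\|h_i\|^2\le2nd_t^2,\qquad\|h_i-\mathbb E_jh_i\|\le2d_t\quad(j\ne i).$$
For $i\ne j$, the identities $\mathbb E_ih_i=\mathbb E_jh_j=0$ imply
$$\mathbb E\langle h_i,h_j\rangle=\mathbb E\langle h_i-\mathbb E_jh_i,\,h_j-\mathbb E_ih_j\rangle\le4d_t^2 .$$
Hence $\mathbb E\|e_t\|\le(2+\sqrt6)d_t\le5d_t$, and
$$\mathbb E\|\hat w-F(x)\|\le\sum_{t<T}\alpha(1+\alpha)^{T-1-t}\,5d_t\le\frac{10\alpha TK}{n}.$$
Finally, $\alpha T\le\log_2K$ because $1+\alpha\ge2^\alpha$. □

### C.3 Proof of Lemma 3

We first study a family of measures on the subsets of a finite set $V$. Fix vectors $(g_j)_{j\in V}$ in the unit ball and $\theta\in(0,1/2]$. Let $\mathcal M_\theta$ consist of the probability measures
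$$\mu(A)\propto\prod_{j\in A}\lambda_j\prod_{\{j,k\}\subseteq A,\ j\ne k}\big(1-\theta\langle g_j,g_k\rangle\big),\qquad\lambda_j>0 .$$
Write $q_j=\mu(j\in A)$, $A+j=A\cup\{j\}$, $A-j=A\setminus\{j\}$, and $\partial_j\varphi(A)=\varphi(A+j)-\varphi(A)$.

#### C.3.1 A variance inequality

**Lemma C.1.** Let $\mu\in\mathcal M_\theta$. Suppose there are vectors $y(A)$ of norm at most $L$ such that $|\partial_j\varphi(A)-\langle y(A),g_j\rangle|\le\beta_j$ whenever $j\notin A$. Then
$$\operatorname{Var}_\mu\varphi\le\frac{L^2}\theta+\sum_jq_j\beta_j^2 .$$

*Proof.* Put $\Gamma_{jk}=\theta\langle g_j,g_k\rangle$ for $j\ne k$, and $\Gamma_{jj}=1$. Let $b_j(A)=\lambda_j\prod_{k\in A}(1-\Gamma_{jk})$. This equals $\mu(A+j)/\mu(A)$ for $j\notin A$, and vanishes for $j\in A$. Consequently, for any function $G$,
$$\mathbb E\sum_{k\in A}G(A-k,k)=\mathbb E\sum_kb_k(A)G(A,k).\tag{3}$$
In particular, $\mathbb Eb_j=q_j$. Define
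$$\mathcal Lu(A)=\sum_{k\in A}\partial_ku(A-k)-\sum_kb_k(A)\partial_ku(A).$$
By (3), for any function $\phi$,
$$\mathbb E[\phi\,\mathcal Lu]=\mathbb E\sum_jb_j\,\partial_j\phi\,\partial_ju.\tag{4}$$
So $\mathcal L$ is self-adjoint, and its kernel consists of the constants. We may therefore choose $u$ with $\mathcal Lu=\varphi-\mathbb E\varphi$. Write $v_j=\partial_ju$.

For $j\notin A$, the identity $b_k(A+j)=(1-\Gamma_{jk})b_k(A)$ gives
$$\partial_j\mathcal Lu(A)=v_j(A)+\sum_k\Gamma_{jk}b_k(A)v_k(A)+\sum_{k\in A}\partial_jv_k(A-k)-\sum_kb_k(A+j)\,\partial_jv_k(A).$$
Multiply by $b_j(A)v_j(A)$, sum over $j$, and take expectations. By (4), the left side becomes $\mathbb E(\mathcal Lu)^2=\operatorname{Var}\varphi$. By (3), the last two terms together become
$$\mathbb E\sum_{j,k}(1-\Gamma_{jk})b_jb_k\,\big(v_j(A+k)-v_j(A)\big)\,\partial_jv_k=\mathbb E\sum_{j,k}(1-\Gamma_{jk})b_jb_k(\partial_j\partial_ku)^2\ge0 .$$
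The matrix $\Gamma$ exceeds $(\theta\langle g_j,g_k\rangle)_{j,k}$ by a nonnegative diagonal matrix. Hence
$$\operatorname{Var}\varphi\ge\mathbb E\sum_jb_jv_j^2+\theta\,\mathbb E\Big\|\sum_jb_jv_jg_j\Big\|^2.\tag{5}$$
On the other hand, (4) and the hypothesis give
$$\operatorname{Var}\varphi=\mathbb E\sum_jb_jv_j\partial_j\varphi\le L\Big(\mathbb E\Big\|\sum_jb_jv_jg_j\Big\|^2\Big)^{1/2}+\Big(\sum_jq_j\beta_j^2\Big)^{1/2}\Big(\mathbb E\sum_jb_jv_j^2\Big)^{1/2}.$$
By Cauchy–Schwarz and (5), the right side is at most $(L^2/\theta+\sum_jq_j\beta_j^2)^{1/2}(\operatorname{Var}\varphi)^{1/2}$. □

#### C.3.2 Localization inside $\mathcal M_\theta$

**Lemma C.2.** Every $\mu_0\in\mathcal M_\theta$ starts a continuous martingale $(\mu_t)$ in $\mathcal M_\theta$, driven by a Brownian motion, with the following properties.

(a) For every $\varphi$, the quadratic variation of $\mathbb E_{\mu_t}\varphi$ grows at rate at most $\operatorname{Var}_{\mu_t}\varphi$.

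(b) $\mathbb E\sum_jq_j(t)(1-q_j(t))\le e^{-t/8}\sum_jq_j(0)+1$.

*Proof.* Let $\iota=1/|V|$, and let $(B_j)$ be independent Brownian motions. Evolve the weights by
$$d\ln\lambda_j=\frac{dB_j}{\sqrt{q_j+\iota}}+\frac{q_j-1/2}{q_j+\iota}\,dt .$$
The coefficients are bounded Lipschitz functions of $(\ln\lambda_j)_j$, so there is a global strong solution. Itô's formula gives
$$d\mu_t(A)=\mu_t(A)\sum_j\frac{1_{j\in A}-q_j}{\sqrt{q_j+\iota}}\,dB_j .$$
Thus $\mu_t$ is a bounded martingale.

(a) The rate is $\Sigma=\sum_j\operatorname{Cov}(\varphi,1_{j\in A})^2/(q_j+\iota)$. Put $x_j=\operatorname{Cov}(\varphi,1_{j\in A})/(q_j+\iota)$. Lemma C.1 with $L=0$ gives $\operatorname{Var}(\sum_{j\in A}x_j)\le\sum_jq_jx_j^2\le\Sigma$. Therefore
$$\Sigma=\operatorname{Cov}\Big(\varphi,\sum_{j\in A}x_j\Big)\le\sqrt{\Sigma\operatorname{Var}\varphi}.$$

(b) The martingale $q_j\in(0,1)$ has quadratic variation rate at least $q_j^2(1-q_j)^2/(q_j+\iota)$. The function $\Psi(q)=q\sqrt{1-q}$ satisfies $\Psi''\le-\frac14(1-q)^{-3/2}$. So the drift of $\Psi(q_j)$ is at most
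$$-\frac{\Psi(q_j)}8\cdot\frac{q_j}{q_j+\iota}\le-\frac{\Psi(q_j)-\iota}8 .$$
Hence $e^{t/8}(\Psi(q_j)-\iota)$ is a supermartingale, and $\mathbb E\Psi(q_j(t))\le e^{-t/8}q_j(0)+\iota$. Sum over $j$ and use $q(1-q)\le\Psi(q)$. □

#### C.3.3 Completion of the proof

Put $\tau=8\ln n$ and $J=H\tau$. If $J>n^2/4$, the bound $\mathbb E\|X\|\le\sqrt n$ already proves the lemma. Otherwise set $\theta=\sqrt J/n\le1/2$ and $s=J^{1/4}$.

**(1) Replace $X$ by a sum over a random set.** Changing the number of summands to an independent Poisson variable of mean $n$ changes the sum by at most $n^{1/4}$ in $L^2$. Next, replace each summand by its conditional mean on a fine finite partition of the unit ball. The possible values now occur with independent Poisson multiplicities. Approximate these by binomial multiplicities with the same means and many trials. The last two changes can be made arbitrarily small in $L^1$.

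Let $V$ be the set of all trials, let $g_j$ be the value attached to trial $j$, and let $A$ be the set of successes. The events $\{j\in A\}$ are independent, with probabilities in $(0,1)$. With $X_A=\sum_{j\in A}g_j$, we have
$$\mathbb E|A|=n,\qquad\mathbb EX_A=0,\qquad\mathbb E\|X_A\|^2\le n,\qquad\mathbb E\|X-X_A\|\le2n^{1/4}.$$
Draw $A$ conditionally independently of $S$ given $X$, so that $I(S;A)\le H$. Since $X_A$ takes finitely many values, we can truncate the functions $f_z$ without changing any $f_z(X_A)$. Theorem A.1 then applies to them.

**(2) Construct the channel.** By the Schur product theorem, the matrix
$$-\ln(1-\theta\langle g_j,g_k\rangle)=\sum_{l\ge1}\frac{\theta^l\langle g_j,g_k\rangle^l}{l}$$
is positive semidefinite. It is therefore the Gram matrix of vectors $\tilde g_j$, and $\|\tilde g_j\|^2\le2\theta$. Let $Y$ be $\sum_{j\in A}\tilde g_j$ plus a standard Gaussian vector. The mutual information is at most half the total variance of the signal, so $I(A;Y)\le n\theta$.

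In the posterior $\mu_0$ of $A$ given $Y$, each pair in $A$ contributes the factor $e^{-\langle\tilde g_j,\tilde g_k\rangle}=1-\theta\langle g_j,g_k\rangle$. All other factors involve single elements. Hence $\mu_0\in\mathcal M_\theta$.

Run Lemma C.2 from $\mu_0$ up to time $\tau$, with a Brownian motion $B$ independent of $Y$. Put $\Omega=(Y,B)$, and let $A$ have conditional law $\mu_\tau$ given $\Omega$. Since $\mathbb E[\mu_\tau\mid Y]=\mu_0$, this preserves the law of $(A,Y)$. Take $\Omega$ conditionally independent of $S$ given $A$. Data processing and the independence of the $z_i$ give
$$I(S;Y)\le n\theta,\qquad\sum_iI(z_i;\Omega)\le I(S;\Omega)\le H.\tag{6}$$

**(3) Decompose $f_z(X_A)$.** Define
$$\bar f_z(Y)=\mathbb E_{\mu_0}f_z(X_A),\qquad\Xi_z(\Omega)=\mathbb E_{\mu_\tau}f_z^s(X_A)-\mathbb E_{\mu_0}f_z^s(X_A).$$
For every $z$,
$$|f_z(X_A)-\bar f_z-\Xi_z|\le2s+\mathbb E_{A'\sim\mu_\tau}|A\triangle A'| .$$
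The last term has expectation $2\,\mathbb E\sum_jq_j(\tau)(1-q_j(\tau))$, which is at most 4 by Lemma C.2(b).

**(4) Bound the first part.** For fixed $Y$, the function $z\mapsto\bar f_z(Y)$ is centered and bounded by $\rho=\mathbb E_{\mu_0}\|X_A\|$. Also, $\mathbb E\rho^2\le n$. Hoeffding's lemma lets us apply Lemma B.2 to $(S,Y)$ with $U=\rho^2/n$. By (6),
$$\mathbb E\Big|\frac1n\sum_i\bar f_{z_i}\Big|\le\sqrt{2(n\theta+\ln2)} .$$

**(5) Bound the second part.** By Theorem A.1, the function $\varphi(A)=f_z^s(X_A)$ satisfies Lemma C.1 with $y(A)=\nabla f_z^s(X_A)$, $L=1$ and $\beta_j=1/(2s)$. By Lemma C.2(a), for each fixed $z$, $\Xi_z$ is the terminal value of a continuous martingale that starts at zero and has quadratic variation at most
$$U=\int_0^\tau\Big(\frac1\theta+\frac1{4s^2}\sum_jq_j(t)\Big)dt,\qquad\text{where}\quad\mathbb EU=\tau\Big(\frac1\theta+\frac n{4s^2}\Big).$$
The exponential supermartingale lets us apply Lemma B.2 to each pair $(z_i,\Omega)$. Using (6), concavity of the square root and $H\ge n$, we obtain
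$$\frac1n\sum_i\mathbb E|\Xi_{z_i}|\le\sqrt{2(H/n+\ln2)\,\mathbb EU}\le2\sqrt{\frac J{n\theta}+\frac J{4s^2}}=\sqrt5\,J^{1/4}.$$

Adding the contributions of steps (1), (3), (4) and (5) gives
$$2n^{1/4}+2J^{1/4}+4+\sqrt{2(\sqrt J+\ln2)}+\sqrt5\,J^{1/4}\le CJ^{1/4}.\qquad\square$$

### C.4 Proof of Theorem 1

By Lemma 1 and Markov's inequality, it suffices to bound $\mathbb E|\Delta(S,W)|$ for an arbitrary coupling. At any fixed $w$, we have $\mathbb E|\Delta(S,w)|\le n^{-1/2}$ and $\mathbb E\|\nabla\Delta(S,w)\|^2\le1/n$.

For the first term of the minimum, expand $\Delta(S,\cdot)$ around $\mathbb E\hat w$. Its gradient is 2-Lipschitz, and $\mathbb E\|W-\mathbb E\hat w\|^2\le2K^2/n$ by Lemma B.1. By Cauchy–Schwarz,
$$\mathbb E|\Delta(S,W)|\le\frac1{\sqrt n}+\frac{\sqrt2K}{n}+\frac{2K^2}{n}\le\frac1{\sqrt n}+\frac{4K^2}{n}.$$

For the second term we may assume $K\le n$, since $|\Delta|\le1$. Take $g$ and $F$ from Lemma 2. Draw $X$ from the conditional law of $\sum_ig(z_i)$ given $\hat w=W$. Then $\mathbb E\|W-F(X)\|\le10K\log_2n/n$.

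The point $F(X)$ lies within distance $2K$ of $F(0)$. Partition that ball into at most $(1+4n)^Q$ cells of diameter at most $2K/n$. Using fresh randomness, draw $X'$ from the conditional law of $X$ given the cell containing $F(X)$. Then $X'$ has the law of $X$, and
$$\|F(X)-F(X')\|\le2K/n,\qquad I(S;X')\le H:=Q\ln(1+4n).$$
Put $l_z=R-r(z,\cdot)$, which is 2-Lipschitz. The functions $f_z(x)=\frac n{4K}\big[l_z(F(x))-l_z(F(0))\big]$ satisfy the hypotheses of Lemma 3, and $H\ge n$. Therefore
$$\mathbb E|\Delta(S,W)|\le\frac1{\sqrt n}+\frac{4K}n\,C(H\ln n)^{1/4}+\frac{(20\log_2n+4)K}n .$$
Since $Q\ge n$, the last two terms are $O(KQ^{1/4}\sqrt{\ln n}/n)$. □

## D Proofs for the lower bounds

### D.1 Proof of Lemma 4

Let the entries of $M$ be independent Bernoulli$(1/D)$ variables. For a set $E$ of size $d\ge1$, each entry of $M1_E$ is odd with probability
$$\tfrac12\big(1-(1-2/D)^d\big)\ge\tfrac14\min\{1,d/D\}.$$
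By the Chernoff bound, fewer than $\frac m8\min\{1,d/D\}$ entries are odd with probability at most $\exp(-\frac m{32}\min\{1,d/D\})$. A given column has more than $2m/D$ ones with probability at most $e^{-m/(3D)}$.

There are at most $(eN/2n)^{2n}\le e^{9np}$ sets of size at most $2n$. The total failure probability, over these sets and all columns, is thus at most
$$\sum_{d\ge1}\big(Ne^{-m/(32D)}\big)^d+e^{9np-m/32}+Ne^{-m/(3D)}.$$
We have $\ln N\le5\sqrt{np}$ and $m/D=C_1\sqrt{np}/60$, so this is below 1 for large $C_1$. Finally, $\|\Phi(A)-\Phi(A')\|^2$ equals $4/m$ times the number of odd entries of $M1_{A\triangle A'}$. □

### D.2 Proof of Lemma 5

**(1) Lipschitz smoothness.** Each of $r_1,r_2,r_3,r_5$ has the form $c_0h^2G((w-w')/h)$ with $h\in\{1,\ell,b,a\}$. In each case, the value of $G$, its gradient, and the Lipschitz constant of its gradient are bounded by a universal constant. This is clear for $r_1$. For the other terms:

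- In $r_2$, we have $\sqrt{D/m}\,\|M_j\|\le\sqrt2$.
- In $r_3$, the function $\frac1m\sum_k\cos(\sqrt mu_k)\sin(\sqrt mv_k)$ has value and gradient bounded by 1. Its Hessian is block diagonal, with $2\times2$ blocks of norm at most 2.
- In $r_5$, (1) bounds $\psi_\sigma$ and $\nabla\psi_\sigma$ on the unit sphere. The map $v\mapsto v/\|v\|$ has bounded first and second derivatives on $\|v\|\ge2$.

The term $r_4$ has value at most $5a^2$, and its gradient is Lipschitz with norm at most $a$. Almost everywhere, its Hessian in $v$ has eigenvalues $\varrho'(s)$ and $\varrho(s)/s$, where $s=\|v\|$. These lie in $[-1,1]$, and in $[-\frac12,\frac12]$ when $s<b$ or $s>2a$.

When $b<s<2a$, the terms $r_3$ and $r_5$ vanish, and $r_1+r_2$ does not depend on $v$. The Hessian of $r$ then has norm at most $\max\{1,Cc_0\}$. When $s<b$ or $s>2a$, it has norm at most $\frac12+Cc_0$. For small $c_0$, the Lipschitz map $\nabla r$ therefore has derivative of norm at most 1 almost everywhere, so it is 1-Lipschitz. Also, $|r-\frac12|$ and $\|\nabla r\|$ are at most $Cc_0$. The problem is thus admissible.

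**(2) The first two updates.** Run GD on a sample $((j_i,\sigma_i))_i$ whose set of odd letters is $A$. We index iterates by superscripts. At $w=0$, only $r_1$ and $r_2$ have nonzero gradient, so
$$x^{(1)}=\ell,\qquad u^{(1)}=\frac{\ell^2}n\sqrt{D/m}\sum_iM_{j_i},\qquad v^{(1)}=0 .$$
By the choice of $b$, we have $\sqrt m\,u^{(1)}_k/b=\pi\sum_iM_{kj_i}$. The cosine of this number is $(-1)^{(M1_A)_k}$. At the first iterate only $r_1$ and $r_3$ have nonzero gradient, and $\nabla r_3=(0,0,c_0b\,\Phi(A))$. Hence
$$x^{(2)}=\ell+\ell\operatorname{sech}^2\ell\ge3\ell/2\ge\ell+b,\qquad v^{(2)}=\ell b\,\Phi(A).$$
From then on $x$ keeps increasing, so $r_2$ and $r_3$ vanish together with their gradients.

**(3) The remaining updates.** By (1), $v^{(t)}=s_t\Phi(A)$ for all $t\ge2$, where
$$s_{t+1}=s_t+\alpha\Big[\varrho(s_t)+c_0a\,\zeta'(s_t/a)\,\frac1n\sum_if_{\sigma_i}(A)\Big].$$
Take $c_0\max\zeta'\le1/4$. The second term in the bracket vanishes outside $(2a,3a)$ and has absolute value at most $a/4$. So $s_t$ is nondecreasing, and it passes through three phases.

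- While $s_t<b$, it is multiplied at each step by $1+\alpha/2\ge\sqrt{1+\alpha}$. This takes $t_1$ steps, where $(1+\alpha)^{t_1}\le2/\ell^2$.
- While $b\le s_t<a$, the quantity $s_t-b/2$ is multiplied by $1+\alpha$. This takes $t_2$ steps, where $(1+\alpha)^{t_2}\le4a/b$.
- While $a\le s_t<3a$, it gains at least $\alpha a/4$. This takes $t_3\le8/\alpha+1$ steps, so $(1+\alpha)^{t_3}\le2e^8$.

Altogether,
$$(1+\alpha)^{2+t_1+t_2+t_3}\le\frac{64e^8a}{b\ell^2}\le K.$$
Hence $T\ge2+t_1+t_2+t_3$ and $s_T\ge3a$. At the output, the only part of $r(z,\cdot)$ that depends on $z=(j,\sigma)$ is $-c_0a^2f_\sigma(A)$. It has mean zero because $f_{-\sigma}=-f_\sigma$. This proves (2). □

### D.3 Proof of Lemma 6

**(1) Many letters correlate with $S$.** Let $G$ be the set of letters $j$ with $\sum_i\sigma_i(j)\ge\sqrt{np}/3$. Split $[n]$ into $p$ groups, each of size at least $n/(2p)$. Applying Lemma B.3 to every group shows that a letter lies in $G$ with probability at least $(3/32)^p\ge11^{-p}$. These events are independent across letters, and $\mathbb E|G|\ge2n$. So $|G|\ge n$ except with probability $e^{-n/4}$.

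**(2) The coupling.** Draw an independent sample $S^0$. If $|G|\ge n$, choose a permutation $\Pi$ of $[N]$ uniformly among those that map $A(S^0)$ into $G$. Otherwise choose it uniformly among all permutations. Let $S'$ be $S^0$ with $\Pi$ applied to its letters.

The law of $G$ is invariant under permutations. Given $S^0$, the law of $\Pi$ is therefore invariant under left multiplication, and so is uniform. It follows that $S'$ is an i.i.d. sample. Moreover, $A(S')\subseteq G$ whenever $|G|\ge n$.

The number of instances of $S^0$ that repeat an earlier letter is dominated by a Binomial$(n,1/22)$ variable. By Hoeffding's inequality, it is at most $n/4$ except with probability $e^{-n/12}$. In that case $|A(S')|\ge n/2$.

**(3) Clipping loses little.** Put $Y_i(A)=\sum_{j\in A}\sigma_i(j)$. For a fixed set with $|A|\le n$, we have $\mathbb E\exp(Y_i(A)^2/4n)\le\sqrt2$. There are at most $(eN/n)^n\le e^{4.1np}$ such sets. Hence, except with probability $e^{4.1np}2^{n/2}e^{-5np}\le e^{-n/2}$, all of them satisfy $\frac1n\sum_iY_i(A)^2\le20np$.

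Outside the three exceptional events, we also have $\frac1n\sum_iY_i(A(S'))\ge\sqrt{np}/6$. Since $\operatorname{clip}(y)\ge y-y^2/4$ for all real $y$,
$$\frac1n\sum_if_{\sigma_i}(A(S'))\ge\frac{\sqrt{np}}{6D}-\frac{20np}{4D^2}=\frac1{360}-\frac1{720}=\frac1{720}.\qquad\square$$

### D.4 Proof of Proposition 1

For large $C_0$, a volume argument gives a set $\mathcal C$ of $n2^n$ unit vectors in $\mathbb R^{Q-1}$ with pairwise distances at least $1/2$. Let $z=(\xi,(\sigma_y)_{y\in\mathcal C})$ consist of independent uniform signs. Fix a smooth, odd, nondecreasing $h$ with $h(x)=x$ on $[-1,1]$ and $h'=0$ outside $[-2,2]$. With $a=c_0\min\{1,K/(4\sqrt n)\}$, set
$$r(z,(x,v))=\frac12-c_0\xi h(x)-\int_0^{|x|}\min\{s,(2c_0-s)_+\}\,ds-c_0a^2\sum_{y\in\mathcal C}\sigma_y\,\chi\big(16\|v/a-y\|^2\big).$$
The second derivatives of the two terms in $x$ have disjoint supports, and so do the bumps in $v$. The problem is therefore admissible for small $c_0$.

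GD keeps $v=0$, and $\mathbb E\hat w=0$ by symmetry. Let $\bar\xi=\frac1n\sum_i\xi_i$. The sequence $|x_t|$ is nondecreasing, and while $|x_t|\le c_0$ it satisfies
$$|x_{t+1}|=(1+\alpha)|x_t|+\alpha c_0|\bar\xi|.$$
Thus $|x_T|\ge c_0\min\{1,(K-1)|\bar\xi|\}$. By Lemma B.3, this is at least $a$ with probability at least $3/16$.

A ball centered at 0 that certifies $\epsilon$ at level $1/8$ must therefore have radius at least $a$. It then contains every point $(0,ay)$ with $y\in\mathcal C$. With probability at least $1-e^{-n}$, some $y$ has $\sigma_y=1$ in all $n$ instances, and then $\Delta(S,(0,ay))=c_0a^2$. Hence $\epsilon\ge c_0a^2$. □
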